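# The Price of Per-Trajectory Safety: A Tight log³T Law for State Augmentation and Reward Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained Markov decision process can be made unconstrained by adding the accumulated cost to the state and penalizing each trajectory that overspends. This secures feasibility, but it replaces a budget on the mean by a budget on every trajectory. We determine how much reward the replacement loses.

Consider horizon $T$, $K$ cost constraints, diameter (or value span) at most $H$, and a safe fallback action. We prove that the loss, averaged over the budget, is at most $\mathrm{poly}(K)\,H\log^3T$. The bound does not depend on the number of states or actions, and it needs no mixing, smoothness or non-degeneracy assumption. It is tight in $H$ and $T$: some models lose $\Omega(H\log^3T)$ at every budget in an interval. As a consequence, one explicit penalty weight makes the augmented formulation near-optimal for the expected-cost problem at most budgets, in every such environment.

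## 1 Introduction

A cost budget can be imposed in several ways: (a) on the expected cost, as in the classical constrained Markov decision process (CMDP) [1]; (b) on the probability of overspending; (c) on the expected overspend; or (d) on every trajectory. Jiang, Mai, Varakantham and Hoang [11] treat all four with one unconstrained MDP. Its state records the cost spent so far, and its reward penalizes trajectories that exceed the budget.

Their main target is (a). They give a condition on the penalty under which an optimal policy of the new MDP is *feasible* for (a), but they do not bound its distance from *optimality*. They also note that the penalty may need tuning for each environment. Both issues depend on one quantity, the difference between the optimal rewards under (a) and under (d). We call it the price of per-trajectory safety. If one unlucky transition can commit the agent to high costs forever, the price can be linear in the horizon. We study environments in which the agent can recover.

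***Related Work:*** Cost augmentation for almost-sure constraints also appears in [5, 15, 18]. Sample-path constraints on long-run averages go back to Ross and Varadarajan [17]. For communicating or weakly communicating models, Cheung [8] and Yu, Bae and Lee [19] prove regret bounds of order $\sqrt T$ or larger. Those bounds also pay for learning the model, which we do not consider.

Smaller losses are known for resource allocation with independent arrivals. There, re-solving loses $O(1)$ under non-degeneracy [10] and $O(\log T)$ under smoothness [2, 9]. Chen and Wang [6] obtain $O(\log^2T)$ against a hindsight benchmark under distributional conditions. At a degenerate budget the gap to the expected-cost optimum can be of order $\sqrt T$ [4]. The closest work with a controlled state is that of Z. Chen [7], who proves constant regret under regularity assumptions and $\Theta(\sqrt T)$ regret in a degenerate case. We know of no earlier bound below $\sqrt T$, even for typical budgets, that is uniform over models of bounded diameter.

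Our proofs borrow three tools: dyadic martingale decompositions [14, 16], Macbeath regions [13], and covariances of exponentially tilted log-concave measures [3, 12].

**Contributions:**

- We prove that the price, averaged over budgets, is at most $\mathrm{poly}(K)\,H\log^3T$. The difficulty is that bounded diameter does not make the cost of an optimal policy concentrate. We show that large cost fluctuations force the reward–cost frontier to be flat, and that on average the flatness pays for them.
- We prove a matching lower bound of $\Omega(H\log^3T)$. The hard model has a quadratic frontier, for which independent arrivals would lose only $O(\log T)$.
- We give an explicit penalty weight, independent of the rewards, the transitions and the horizon, for which the formulation of [11] inherits the upper bound.

## 2 Constrained Markov Decision Process

States, actions and outcomes range over finite or countable sets. At each time $t=0,\dots,T-1$, where $T\ge2$, the agent takes an action in state $s_t$. It observes a reward $r_t\in[0,1]$, a cost $d_t\in X=[0,1]^K$ and the next state. Their joint law depends only on the state and the action. Policies may be randomized and history-dependent, and rewards are not discounted.

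Write $R_t$ and $D_t$ for the totals over the first $t$ steps, and put $R=R_T$ and $D=D_T$. The budget is $c_{max}=Tb$. From a fixed initial state we compare

$$\Psi_{\rm RN}(b)=\sup_\pi\{\mathbb E R:\ \mathbb E D\le Tb\},\tag{RN-CMDP}$$

$$\Psi_{\rm WC}(b)=\sup_\pi\{\mathbb E R:\ D\le Tb\text{ almost surely}\}.\tag{WC-CMDP}$$

The price is $\Delta_T(b)=\Psi_{\rm RN}(b)-\Psi_{\rm WC}(b)\ge0$. For a multiplier $u\in\mathbb R_+^K$, let $V_n^u(s)=\sup_\pi\mathbb E[R_n-u\cdot D_n\mid s_0=s]$.

**Assumption 2.1 (Bounded span).** For some $H\ge1$, we have $V_n^u(s)-V_n^u(s')\le H(1+\|u\|_1)$ for all $n,u,s,s'$.

This holds if the diameter is at most $H$, meaning that any state can be reached from any other in at most $H$ expected steps. The agent can travel from $s'$ to $s$ and then act optimally, losing at most $1+\|u\|_1$ per step of travel.

**Assumption 2.2 (Fallback).** For some $\beta\ge0$, every state has an action whose cost is almost surely at most $\beta$ in each coordinate.

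Fix a margin $\zeta>0$ with $\beta+3\zeta\le1$. Budgets range over the cube $\Omega=[\beta+\zeta,1-\zeta]^K$, and $\operatorname{avg}$ denotes the uniform average over $b\in\Omega$. We write $A\lesssim B$ if $A\le(K/\zeta)^CB$ for an absolute constant $C$. A *dyadic* number is one of $1,2,4,\dots$.

## 3 Cost Augmented Formulation and Its Price

### 3.1 Extended and Relaxed MDPs

The extended MDP of [11] has state $(s_t,D_t)$ at time $t$. Its stepwise penalties sum to the objective

$$\sup_\pi\ \mathbb E\,[R-\lambda\,\mathrm{pen}(D)].\tag{EMDP}$$

We consider their *tail penalty* $\sum_kD^k\mathbf 1\{D^k>Tb_k\}$ and their *excess penalty* $\sum_k(D^k-Tb_k)^+$. With $\lambda=\infty$, either one gives (WC-CMDP).

For the analysis we use a *relaxed MDP*. Put $\Lambda=2/\zeta$ and $h=H(1+K\Lambda)$. Along with each action, the agent chooses one of three options for each coordinate $k$:

- be charged the true cost $d^k$;
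- be charged $1$;
- *write off* the cost, which means being charged $0$ and losing $\Lambda d^k$ of reward.

Hats denote rewards, charges and values in this model. Multipliers now range over all of $\mathbb R^K$. Define

$$\rho(u)=\lim_n\frac{\hat V_n^u(s)}n,\qquad g(x)=\inf_u\{\rho(u)+u\cdot x\},\qquad f(x,u)=\rho(u)+u\cdot x-g(x),$$

for $x\in X$. The function $g$ is the reward–cost frontier. The *regret* for multiplier $u$ is $\mathrm{Reg}_t(u)=t\rho(u)-\hat R_t+u\cdot\hat D_t$.

### 3.2 Theoretical Properties

The results are as follows, and their proofs are in the appendix.

(i) Proposition 3.1 collects basic facts about the frontier.

(ii) Lemmas 3.2 and 3.3 relate cost fluctuations to the shape of the frontier.

(iii) Theorem 3.4 bounds the price, and Theorem 3.5 shows that the bound is tight.

(iv) Theorem 3.6 transfers the bound to (EMDP) with a finite penalty.

**Proposition 3.1.** *The limit $\rho(u)$ exists, and $|\hat V_n^u(s)-n\rho(u)|\le h$ for all $n,u,s$. The infimum defining $g$ is attained in $[0,\Lambda]^K$, so $g$ is concave and $\Lambda$-Lipschitz in $\ell_1$. The function $f$ is convex in each argument, and its minimum over either argument is $0$. Finally, $\Psi_{\rm RN}(b)\le Tg(b)+h$.*

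For $b\in\Omega$ and dyadic $m$, let $\|\cdot\|_m$ be the norm with unit ball

$$\Big\{y:\ b\pm y\in[\beta+\zeta/2,1]^K,\ \ 2g(b)-g(b+y)-g(b-y)\le h/m\Big\}.$$

This ball consists of changes to the spending rate that can be sustained for $m$ steps at little loss. The norm depends on $b$, which we suppress. By convexity,

$$\|y\|_m\le\|y\|_{m'}\le(m'/m)\|y\|_m\qquad(m\le m').\tag{1}$$

Adding $f(b+y,u)$ and $f(b-y,u)$ also gives

$$f(x,u)\le2f(b,u)+h/m\qquad\text{whenever }\|x-b\|_m\le1.\tag{2}$$

Next define the *cap* $C_\ell(u)=\{x\in X:f(x,u)\le h/\ell\}$. Up to a constant dilation, it contains every mean spending rate that a $u$-optimal policy can have over $\ell$ steps. The first lemma compares caps with the unit balls above.

**Lemma 3.2 (Caps are small on average).** *For each dyadic $m$ there is a map $u_m:\Omega\to\mathbb R^K$ with $f(b,u_m(b))\le Kh/m$ and the following property. For each dyadic $\ell\le m$, the $\|\cdot\|_m$-diameter of $C_\ell(u_m(b))$ is at most a continuous function $\delta_{\ell,m}(b)\ge1$ satisfying*

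$$\operatorname{avg}\delta_{\ell,m}^2\lesssim m/\ell .$$

Define the *roughness* of a budget by

$$\Gamma_m(b)=\sum_{\text{dyadic }\ell\le m}\sqrt{\ell/m}\;\delta_{\ell,m}(b).$$

Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\operatorname{avg}\Gamma_m^2\lesssim(1+\log_2m)^2.\tag{3}$$

The second lemma takes the place of a mixing assumption.

**Lemma 3.3 (Small regret limits fluctuation).** *There is a constant $1\le Q\lesssim1$ such that the following hold for all $b\in\Omega$ and dyadic $m$.*

*(a) The $\|\cdot\|_m$-diameter of $X$ is at most $Q\sqrt m\,\Gamma_m$.*

*(b) Let $\|x-b\|_m\le1$. For any initial state, policy and stopping time $\tau\le m$ with $\mathbb E\,\mathrm{Reg}_\tau(u_m(b))\le7Kh$,*

$$\mathbb E\|\hat D_\tau-\tau x\|_m\le Qm\Gamma_m.$$

These lemmas lead to the main result.

**Theorem 3.4 (Price of per-trajectory safety).** *Under Assumptions 2.1 and 2.2, every $b\in\Omega$ satisfies $\Delta_T(b)\lesssim H\sum_{\text{dyadic }m\le T}\Gamma_m(b)^2$. Consequently, for an absolute constant $C$,*

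$$\operatorname{avg}\Delta_T\le(K/\zeta)^C\,H\log^3T.$$

*Moreover, for a fixed model and almost every $b\in\Omega$, we have $\Delta_T(b)=O(\log^{3+\eta}T)$ for every $\eta>0$.*

By Markov's inequality, all but an $\alpha$ fraction of budgets have price at most $(K/\zeta)^CH\log^3T/\alpha$. Section 5.1 shows that exceptional budgets do occur. Two of the logarithms come from (3), where fluctuations on $\log T$ time scales add before being squared. The third comes from the successive halvings of the remaining horizon. All three are necessary.

**Theorem 3.5 (Tightness).** *There is an absolute constant $c>0$ with the following property. For every integer $H\ge1$ and all $T\ge T_0(H)$, there is a finite MDP with one cost, diameter at most $H+1$ and a zero-cost fallback, such that*

$$\Delta_T(b)\ge cH\log^3T\qquad\text{for every }b\in[1/4,3/4].$$

We may add costs that are identically zero. Hence, for fixed $K$, $\beta=0$, $\zeta\le1/4$ and $H\ge2$, the largest average price among all models satisfying the assumptions is $\Theta(H\log^3T)$ as $T\to\infty$.

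**Theorem 3.6 (A universal penalty).** *Let $b\in\Omega$ and $\lambda\ge2/\zeta$. Let $\pi$ be $\eta$-optimal for (EMDP) with either penalty. Then*

$$\mathbb E_\pi R\ge\Psi_{\rm RN}(b)-\Delta_T(b)-\eta,\qquad\sum_k\mathbb E_\pi(D^k-Tb_k)^+\le\frac{2(\Delta_T(b)+\eta)}\lambda .$$

*With the tail penalty, the probability that $\pi$ exceeds any budget is at most $(\Delta_T(b)+\eta)/T$.*

The violation bound in [11] has the unconstrained optimum minus $\Psi_{\rm WC}$ in its numerator, which is typically of order $T$. Theorems 3.4 and 3.6 replace it by a polylogarithmic quantity at most budgets, and they add a guarantee on reward.

## 4 Safe Policy Construction

We now build the policy behind Theorem 3.4, working in the relaxed MDP. The policy is only a witness: any solver for (EMDP) inherits the bound through Theorem 3.6. Fix $b\in\Omega$ and $u^*\in[0,\Lambda]^K$ with $f(b,u^*)=0$.

### 4.1 Blocks

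Lemma 3.3 controls only a first moment. Stopping early turns this into a bound on every trajectory, and duality keeps the mean spending rate exact.

**Lemma 4.1.** *Let $m$ be dyadic, $1\le m_0\le m$ and $\|x-b\|_m<1$. From every state there are a policy and a stopping time $1\le\tau\le m_0$ such that*

$$\mathbb E[\hat D_\tau-\tau x]=0,\qquad\mathbb E\,\mathrm{Reg}_\tau(u^*)\le5h,\qquad\Pr(\tau=m_0)\ge\tfrac12,$$

*and $\|\hat D_t-tx\|_m\le3Qm\Gamma_m$ for all $t\le\tau$.*

Put $w_m=306KQ^2\Gamma_m^2$. Running such blocks one after another gives the next lemma.

**Lemma 4.2.** *Let $m\le n$ be dyadic, $1\le n'\le n$ and $\|x-b\|_m<1$. From every state there is an $n'$-step policy such that, for every stopping time $\tau\le n'$,*

$$\mathbb E\max_{t\le n'}\|\hat D_t-tx\|_m^2\le w_mmn,\qquad\mathbb E\,\mathrm{Reg}_\tau(u^*)\le24hn/m.$$

### 4.2 Rounds

Making every large deviation polynomially unlikely would cost an extra logarithm. We instead allow large deviations, and respond to each by shortening the blocks for a while.

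For dyadic $m\le T$, define the smoothed weights

$$W_m=2^{32}\sum_{\text{dyadic }m'\le T}w_{m'}\min(m/m',m'/m)^{1/2}.$$

For $0<z\le T$, let $\mu(z)$ be the largest dyadic $m\le T$ with $mW_m\le z$. If there is none, let $\mu(z)=1$.

The policy keeps a *rank* $i$, initially $1$. At the start of a round, suppose $n$ steps remain and the budget not yet charged is $nb+y$. The round proceeds as follows.

1. Set $m=\mu(n/16^i)$. If $n<16^iW_1$, the round is *final*: act arbitrarily and write off all remaining costs.
2. Otherwise set $n'=\lfloor n/2\rfloor$ and $x=b+y/n'$, and run the policy of Lemma 4.2.
3. Count time and charges from the start of the round. As soon as $\|\hat D_t-tx\|_m>2^{-i-11}n$, the round *fails*: end it and replace $i$ by $i+1$.
4. If all $n'$ steps pass without failure, the round *succeeds*: replace $i$ by $\max(i-1,1)$.

**Proposition 4.3.** *This policy is well defined. Almost surely,*

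$$\hat D_t^k\le Tb_k-(\beta+\zeta/2)(T-t)\qquad\text{for all }k\text{ and }t\le T.\tag{4}$$

*Moreover, $Tg(b)-\mathbb E\hat R_T\lesssim H\sum_{\text{dyadic }m\le T}\Gamma_m^2$.*

## 5 Hard Environments

### 5.1 Averaging and Augmentation Are Both Needed

Take one state and two actions. Idling has no reward and no cost. Working earns $1$ and costs $0$ or $1$ according to a fair coin. Every policy has $\mathbb ER=2\,\mathbb ED$, and $\Psi_{\rm RN}(b)=\min(T,2Tb)$.

Toss the coin at every step, and let $Z\sim\mathrm{Bin}(T,1/2)$ be the total. An almost surely feasible policy has $D\le\min(Z,Tb)$. Hence $\Delta_T(1/2)\ge2\,\mathbb E(T/2-Z)^+=\Omega(\sqrt T)$. This is the degeneracy effect of [4].

Now take $b=1/4$ and a policy whose action distribution depends only on the time and the original state. To be almost surely feasible, it can work with positive probability on at most $T/4$ steps. It therefore loses at least $T/4$.

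### 5.2 Coupled Wheels

The model for Theorem 3.5 has $\Theta(\log T)$ random walks on circles of different sizes, all driven by one coin. Let

$$\mathcal J=\{j:T^{1/16}\le2^j\le T^{1/8}\},\qquad\eta_j=2\pi/2^j,\qquad\kappa=\sqrt H/64,\qquad q(x)=x-x^2/2.$$

A *running state* is a pair $(x,\omega)$. The setting $x\in[1/5,3/4]$ is a multiple of $1/T$. For each $j\in\mathcal J$, the angle $\omega_j$ is a multiple of $\eta_j$ modulo $2\pi$.

There is also a corridor of $H$ *waiting states*, and the agent starts in the first. Each waiting state leads to the next. From the last one the agent moves to any running state it chooses. In a running state it may either return to the start of the corridor or *run*. All steps other than runs are *idle* and have zero reward and cost.

A run has

$$d=x+N(\omega),\qquad r=q(x)+(1-x)N(\omega),\qquad N(\omega)=\kappa\sum_{j\in\mathcal J}\tan(\eta_j/2)\sin\omega_j.$$

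After a run, one fair sign $\xi$ is drawn and every angle moves:

$$\omega_j\leftarrow\omega_j+\eta_j\,\xi\,\mathrm{sign}(\cos\omega_j),\qquad\mathrm{sign}(0)=1.$$

Since $|N|\le4\pi\kappa T^{-1/16}$, rewards and costs lie in $[0,1]$ for large $T$. The diameter is at most $H+1$.

Exploiting the wheels gains less than a trip through the corridor loses. Yet a typical coin toss shifts the expected future cost by order $\sqrt H\log T$, because all the wheels respond in the same direction.

## 6 Conclusion

In environments where the agent can recover, enforcing a budget on every trajectory loses $O(H\log^3T)$ reward on average over budgets, and this rate cannot be improved. The formulation of [11] therefore solves the expected-cost problem nearly optimally at most budgets, without tuning the penalty.

The results have three limitations. They concern undiscounted rewards and optimal values, and they do not bound the cost of learning or solving the extended MDP. The constants and the polynomial in $K/\zeta$ have not been optimized. The lower bound is a worst case over models, and its model depends on $T$.

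## Appendix A: Missing Proofs

Let $\mathcal F_t$ be the history before the action at time $t$, including any private randomness already used. We use John's theorem in the following form: every norm $\|\cdot\|$ on $\mathbb R^K$ admits a Euclidean norm $|\cdot|$ with $\|y\|\le|y|\le\sqrt K\|y\|$. It follows that martingale differences $Z_j$ satisfy

$$\mathbb E\Big\|\sum_jZ_j\Big\|^2\le K\sum_j\mathbb E\|Z_j\|^2.\tag{5}$$

### A.1 Proof of Proposition 3.1

Let $\bar u$ be $u$ clipped to $[0,\Lambda]^K$. In coordinate $k$, the best option is to be charged $1$ if $u_k<0$, to be charged $d^k$ if $0\le u_k\le\Lambda$, and to write off if $u_k>\Lambda$. Hence

$$\hat V_n^u=V_n^{\bar u}+n\|u^-\|_1,$$

and this function has span at most $h$.

The sequence $\sup_s\hat V_n^u(s)$ is subadditive and $\inf_s\hat V_n^u(s)$ is superadditive. By Fekete's lemma they have a common growth rate $\rho(u)$, and $n\rho(u)$ lies between them. This proves the first claim.

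For $x\in X$, the display gives $\rho(u)+u\cdot x\ge\rho(\bar u)+\bar u\cdot x$. The function $\rho$ is convex, nonincreasing in each coordinate and $1$-Lipschitz in $\ell_1$. The claims about $g$ follow, as do the convexity of $f$ and $\min_uf(x,u)=0$. Any subgradient of $\rho$ at $u$ has the form $-x$ with $x\in X$, and then $f(x,u)=0$.

Finally, if $\mathbb ED\le Tb$ and $u\in[0,\Lambda]^K$, then $\mathbb ER\le V_T^u(s_0)+Tu\cdot b\le T(\rho(u)+u\cdot b)+h$. Minimize over $u$. ∎

### A.2 Proof of Lemma 3.2

**A fact about log-concave measures.** Let $Z$ have density $p\propto e^{-\varphi}$ on $\mathbb R^K$, where $\varphi$ is convex, possibly infinite, and has minimum $\varphi(z_0)=0$. Let $\bar z$ and $S$ be the mean and covariance of $Z$, and write $|y|_S=\sqrt{y^\top Sy}$. We claim that

$$|z-\bar z|_{S^{-1}}\le6K\ \text{ if }\varphi(z)\le1,\qquad|z-\bar z|_{S^{-1}}\le18K(1+\varphi(z))\ \text{ for all }z.\tag{6}$$

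Suppose $\varphi(z)\le1$, and put $s=1/(K+1)$. Convexity gives $p((1-s)w+sz)\ge e^{-s}p(w)$ for all $w$. So $Z'=(1-s)Z+sz$ has density at most $(1-s)^{-K}e^sp\le9p$. For every vector $v$,

$$s^2\big(v\cdot(z-\bar z)\big)^2\le\mathbb E\big(v\cdot(Z'-\bar z)\big)^2\le9\,v^\top Sv.$$

This gives the first bound. Applying it to $z_0$ and to $z_0+(z-z_0)/(1+\varphi(z))$ gives the second.

If $\varphi$ is also finite and Lipschitz, then convexity and integration by parts give

$$\varphi(\bar z)\le\mathbb E\varphi(Z)\le\mathbb E[\nabla\varphi(Z)\cdot(Z-z_0)]=K.\tag{7}$$

**Two exponential families.** Put $\varepsilon=h/m$ and $\varepsilon'=h/\ell$. For $b\in\Omega$, move each coordinate of $b$ by $\zeta$ against the sign of $u$. The new point lies in $X$, where $f\ge0$. Therefore

$$f(b,u)\ge\zeta\|u\|_1-K\Lambda\zeta.\tag{8}$$

So $e^{-f(b,u)/\varepsilon}$ is integrable in $u$. Let $u_m(b)$ and $\Sigma(b)$ be the mean and covariance of the corresponding probability measure. By (7), $f(b,u_m(b))\le K\varepsilon$.

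Likewise, let $\bar x(u)$ and $A(u)$ be the mean and covariance of the probability measure on $X$ with density proportional to $e^{-f(x,u)/\varepsilon'}$. Both families are exponential, so their means are smooth, with

$$\frac{\partial u_m}{\partial b}=-\frac{\Sigma}{\varepsilon},\qquad\frac{\partial\bar x}{\partial u}=-\frac{A}{\varepsilon'}.$$

From now on $A$ means $A(u_m(b))$. The vector field $F(b)=\bar x(u_m(b))$ has divergence $\operatorname{tr}(A\Sigma)/(\varepsilon\varepsilon')$. Its coordinates lie in $[0,1]$, and $\Omega$ has side at least $\zeta$. Integrating each $\partial F_k/\partial b_k$ along coordinate $k$ gives

$$\operatorname{avg}\operatorname{tr}(A\Sigma)\le K\varepsilon\varepsilon'/\zeta.\tag{9}$$

**From the trace to the diameter.** Write $u=u_m(b)$. Suppose $\|y\|_\infty\le\zeta/2$ and $|y|_\Sigma\le\varepsilon/(36K)$. By (6), every multiplier $v$ satisfies $|(v-u)\cdot y|\le(\varepsilon+f(b,v))/2$. Hence

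$$g(b\pm y)=g(b)\pm u\cdot y+\inf_v\{f(b,v)\pm(v-u)\cdot y\}\ge g(b)\pm u\cdot y-\varepsilon/2.$$

Adding the two inequalities shows that $\|y\|_m\le1$. By homogeneity, every $y$ satisfies

$$\|y\|_m\le36K|y|_\Sigma/\varepsilon+2\|y\|_\infty/\zeta.$$

Now let $y$ be a difference of two points of $C_\ell(u)$. By (6), $|y|_{A^{-1}}\le12K$, and so $|y|_\Sigma\le12K\sqrt{\operatorname{tr}(A\Sigma)}$. We may therefore take

$$\delta_{\ell,m}=432K^2\sqrt{\operatorname{tr}(A\Sigma)}/\varepsilon+2/\zeta.$$

By (9), $\operatorname{avg}\delta_{\ell,m}^2\lesssim\varepsilon'/\varepsilon=m/\ell$. ∎

### A.3 Proof of Lemma 3.3

**Bellman gaps.** For any multiplier $u$ and any horizon $n$, define

$$\chi_t=\hat V^u_{n-t}(s_t)-\mathbb E\big[\hat r_t-u\cdot\hat d_t+\hat V^u_{n-t-1}(s_{t+1})\mid s_t,a_t\big]\ge0.$$

Actions can always be chosen so that $\chi_t\le h/n$. For stopping times $\tau\le\tau'\le n$, telescoping and Proposition 3.1 give

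$$\Big|\mathbb E\Big[\mathrm{Reg}_{\tau'}(u)-\mathrm{Reg}_\tau(u)-\sum_{\tau\le t<\tau'}\chi_t\ \Big|\ \mathcal F_\tau\Big]\Big|\le2h.\tag{10}$$

Consider an interval $I$ that starts at $\tau$ and has $\mathcal F_\tau$-measurable length $\ell\ge1$. Let $z\in X$ be its conditional mean charge per step. Its conditional mean reward is at most $\ell(\rho(v)+v\cdot z)+h$ for every $v$, hence at most $\ell g(z)+h$. Combining this with (10) gives

$$\ell f(z,u)\le3h+\mathbb E\Big[\sum_{t\in I}\chi_t\ \Big|\ \mathcal F_\tau\Big].\tag{11}$$

**Part (a).** Now take $n=m$ and $u=u_m(b)$, and abbreviate $\|\cdot\|=\|\cdot\|_m$ and $\delta_\ell=\delta_{\ell,m}$. Choose $x_0$ with $f(x_0,u)=0$. By convexity, for dyadic $\ell\le m$ and $\theta\ge1$,

$$f(z,u)\le\theta h/\ell\quad\Longrightarrow\quad\|z-x_0\|\le\theta\delta_\ell.\tag{12}$$

By (8), $\|u\|_1\lesssim h$. So $f(z,u)\le\|u\|_1+K\Lambda\lesssim h$ on all of $X$. Taking $\ell=1$ in (12) gives $\operatorname{diam}X\lesssim\delta_1\le\sqrt m\,\Gamma_m$.

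**Part (b).** Continue the policy from $\tau$ to $m$ with actions for which $\chi_t\le h/m$. By (10), $\mathbb E\sum_{t<m}\chi_t\le10Kh$.

Put $Y_t=\hat D_t-tx_0$. Apply (11) to $[\tau,m)$, and then (12) with $\ell=m$. This gives $\|\mathbb E[Y_m-Y_\tau\mid\mathcal F_\tau]\|\le4m\delta_m$. By (2) and (12), $\|x-x_0\|\le3K\delta_m$. Hence

$$\mathbb E\|\hat D_\tau-\tau x\|\le\mathbb E\|Y_m\|+7Km\delta_m,$$

and it remains to bound $\mathbb E\|Y_m\|$.

For a dyadic subinterval $I\subseteq[0,m)$ of length $\ell$, let $\mathbb E_I$ denote expectation given the history at its start. Put

$$Z_I=\mathbb E_I\sum_{t\in I}(\hat d_t-x_0),\qquad\chi_I=\frac1h\,\mathbb E_I\sum_{t\in I}\chi_t.$$

By (11) and (12), $\|Z_I\|\le(3+\chi_I)\ell\delta_\ell$. So we can split $Z_I$ into two multiples of itself, $Z_I=Z_I'+Z_I''$, with $\|Z_I'\|\le3\ell\delta_\ell$ and $\|Z_I''\|\le\chi_I\ell\delta_\ell$.

If an interval $I$ has left half $I_-$ and right half $I_+$, then $Z_{I_-}+Z_{I_+}-Z_I=Z_{I_+}-\mathbb E_IZ_{I_+}$. Summing over the dyadic tree gives

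$$Y_m=Z_{[0,m)}+\sum_{\text{dyadic }\ell<m}\ \sum_{|I|=2\ell}\big(Z_{I_+}-\mathbb E_IZ_{I_+}\big)+\sum_{t<m}\big(\hat d_t-\mathbb E[\hat d_t\mid\mathcal F_t]\big).$$

We bound the expected norm of each part.

- The first term contributes at most $(3+10K)m\delta_m$.
- For fixed $\ell$, the centered $Z'$ terms are martingale differences. By (5) they contribute at most $6\sqrt{K\ell m}\,\delta_\ell$.
- For fixed $\ell$, the centered $Z''$ terms contribute at most $2\ell\delta_\ell\sum_{|I|=2\ell}\mathbb E\chi_{I_+}\le20K\ell\delta_\ell$.
- By (5), the last sum contributes at most $\sqrt{Km}\operatorname{diam}X\lesssim\sqrt m\,\delta_1$.

Therefore $\mathbb E\|Y_m\|\lesssim\sum_\ell\sqrt{\ell m}\,\delta_\ell=m\Gamma_m$. ∎

### A.4 Proof of Lemma 4.1

For every policy, let $\tau$ be the first time that $\|\hat D_t-tx\|_m>2Qm\Gamma_m$, capped at $m_0$. By Lemma 3.3(a), this norm is at most $3Qm\Gamma_m$ up to and including time $\tau$.

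Let $\mathcal A$ be the set of pairs

$$\big(\mathbb E[\hat D_\tau-\tau x],\ \mathbb E[\hat R_\tau-\tau g(x)]\big)$$

attained by policies. It is bounded, and it is convex because policies can be mixed.

Since $\|x-b\|_m<1$, the point $x$ is interior to $X$. The agent can arrange to be charged any fixed vector of $\{0,1\}^K$ at every step. So the projection of $\mathcal A$ to $\mathbb R^K$ meets every open orthant, and it has $0$ in its interior. The concave function $\psi(z)=\sup\{w:(z,w)\in\mathcal A\}$ therefore has a supergradient $v$ at $0$.

Take a policy whose Bellman gaps for $v$ sum to at most $h$, and let $(z,w)$ be its pair. By (10),

$$\psi(0)\ge w-v\cdot z=f(x,v)\,\mathbb E\tau-\mathbb E\,\mathrm{Reg}_\tau(v)\ge-3h.$$

Hence some policy has $\mathbb E[\hat D_\tau-\tau x]=0$ and $\mathbb E[\hat R_\tau-\tau g(x)]\ge-4h$. For this policy and every $u$,

$$\mathbb E\,\mathrm{Reg}_\tau(u)\le mf(x,u)+4h.$$

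By (2), the right side is at most $5h$ for $u=u^*$ and at most $7Kh$ for $u=u_m(b)$. Lemma 3.3(b) and Markov's inequality now give $\Pr(\tau<m_0)\le1/2$. ∎

### A.5 Proof of Lemma 4.2

Run blocks from Lemma 4.1 in succession, each with $m_0$ equal to the smaller of $m$ and the number of steps left. At most $n'/m+1$ blocks reach their full length, and each block does so with conditional probability at least $1/2$. The expected number of blocks is therefore at most $4n/m$.

At the ends of blocks, $\hat D_t-tx$ is a martingale whose increments have norm at most $3Qm\Gamma_m$. By (5) and Doob's inequality, its largest squared norm has expectation at most $144KQ^2\Gamma_m^2mn$. Within a block it moves by at most $3Qm\Gamma_m$. Hence

$$\mathbb E\max_t\|\hat D_t-tx\|_m^2\le288KQ^2\Gamma_m^2mn+18Q^2\Gamma_m^2m^2\le w_mmn.$$

Also $\mathbb E\,\mathrm{Reg}_{n'}(u^*)\le20hn/m$. Bellman gaps are nonnegative, so (10) shows that stopping earlier adds at most $2h$. ∎

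### A.6 Proof of Proposition 4.3

**Properties of the weights.** By definition, $W_m\ge2^{32}w_m$ and $\sum_mW_m\le6\cdot2^{32}\sum_mw_m$. Doubling $m$ changes $W_m$ by a factor of at most $\sqrt2$ in either direction. So it multiplies $mW_m$ by a factor between $\sqrt2$ and $2\sqrt2$. It follows that $\mu$ is nondecreasing and that, for arguments in $(0,T]$,

$$z<3\mu(z)W_{\mu(z)},\qquad\mu(2z)\le4\mu(z).\tag{13}$$

**The invariant.** We claim that every round starts with

$$\|y\|_m\le(1-2^{-i})\,n/4,\qquad m=\mu(n/16^i).\tag{14}$$

This holds initially because $y=0$. Suppose it holds at the start of a non-final round. Then $n\ge3$ and $\|x-b\|_m\le3/4$. Also $m\le n$, so Lemma 4.2 applies. Moreover,

$$mw_m\le2^{-32}n/16^i.\tag{15}$$

By Lemma 3.3(a) and (15), one step changes $\hat D_t-tx$ by at most $\sqrt{mw_m}\le2^{-i-11}n$ in norm. After $t$ steps of the round, the budget not yet charged is $(n-t)b+y_t$, where

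$$y_t=(1-t/n')\,y-(\hat D_t-tx).$$

Since $n-t\ge n/2$, at every time up to and including the end of the round,

$$\|y_t\|_m\le(1-2^{-i})\frac{n-t}4+2^{-i-10}n\le(1-2^{-i-1})\frac{n-t}4.\tag{16}$$

After a failure, the new block length is at most $m$. Then (1) and (16) give (14).

After a success, the new block length $m'$ is at most $256m$, by (13). Then (1) gives $\|y_{n'}\|_{m'}\le256\cdot2^{-i-11}n\le(n-n')/8$, which implies (14).

By (16) and the definition of the norm, $b+y_t/(n-t)$ stays in $[\beta+\zeta/2,1]^K$. This proves (4) until the final round. Nothing is charged during the final round, so (4) persists.

**The loss of a round.** Suppose the final round starts at time $t$, with $n$ steps left and deviation $y$. Then

$$Tg(b)-\hat R_T=\mathrm{Reg}_t(u^*)+u^*\cdot y+\sum_{t\le s<T}(g(b)-\hat r_s)\le\mathrm{Reg}_t(u^*)+2hn.$$

Here we used $\|y\|_\infty\le n$, $g\le1$ and $\hat r_s\ge-K\Lambda$. We assign the amount $2hn$ to the final round, in which $m=1$. To every other round we assign its regret.

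By Lemma 4.2, each round then has conditional expected loss at most $24hn/m$. By (13), $\mu(n)\le256^im$, so $W_m\le16^iW_{\mu(n)}$. Using (13) again,

$$24hn/m\le72h\,16^iW_m\le72h\,256^iW_{\mu(n)}.\tag{17}$$

**Summing over rounds.** By Lemma 4.2, Markov's inequality and (15), a non-final round fails with conditional probability at most $2^{-10}$. Let $G=256^i$ for the current round, and let $G=0$ after the final round. Then

$$\mathbb E[G_{\rm next}\mid\text{past}]\le G/256+256+2^{-10}\cdot256\,G\le G/2+256.\tag{18}$$

Call a round part of *stage* $j$ if it starts with $T2^{-j-1}<n\le T2^{-j}$. No stage is skipped before the final round, because a non-final round leaves at least $n/2$ steps. A success leaves at most $2n/3$ steps, so two successes end a stage. Hence a stage contains at most $4$ rounds in expectation.

Let $G_j$ be the value of $G$ in the first round of stage $j$, and let $S_j$ be the sum of $G$ over that stage. Both are $0$ if the stage is empty. Summing (18) over the stage gives

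$$\mathbb EG_{j+1}+\tfrac12\mathbb ES_j\le\mathbb EG_j+1024.$$

Since $S_j\ge G_j$ and $G_0=256$, induction gives $\mathbb EG_j\le2048$. Therefore $\mathbb ES_j\le6144$.

Put $m_j=\mu(T2^{-j})$. Throughout stage $j$ we have $W_{\mu(n)}\le2W_{m_j}$. By (13), each $m>1$ equals $m_j$ for at most two indices $j$. If $m_j=1$, then any round in stage $j$ has $n<3W_1$ and is final. So only the first such stage can be nonempty. Summing (17) now gives

$$Tg(b)-\mathbb E\hat R_T\le O(h)\sum_mW_m\lesssim H\sum_m\Gamma_m^2.\qquad∎$$

### A.7 Proof of Theorem 3.4

Run the policy of Proposition 4.3 in the original MDP, treating the charges as bookkeeping. Let $O_t^k$ be the total cost written off in coordinate $k$ before time $t$. Then

$$D_t^k\le\hat D_t^k+O_t^k,\qquad\hat R_T=R_T-\Lambda\sum_kO_T^k.$$

Modify the policy as follows. At the first time $t<T$ at which $D_t^k+1+\beta(T-t)>Tb_k$ for some $k$, switch permanently to fallback actions. One step costs at most $1$, and $\beta\le b_k$. So the modified policy satisfies $D\le Tb$ almost surely.

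If the switch occurs at time $t$ because of coordinate $k$, then (4) gives

$$(\zeta/2)(T-t)<O_t^k+1,\qquad\text{so}\qquad T-t<\Lambda(O_t^k+1).$$

Couple the two policies until the switch. The modified policy forgoes at most $T-t$ reward, so it earns at least $\hat R_T-\Lambda$. Propositions 3.1 and 4.3 now give

$$\Delta_T(b)\le h+\Lambda+Tg(b)-\mathbb E\hat R_T\lesssim H\sum_{\text{dyadic }m\le T}\Gamma_m(b)^2.$$

The bound on the average follows from (3).

Finally, $\Gamma_m$ does not depend on $T$. By (3), the series $\sum_{j\ge0}\Gamma_{2^j}^2/(j+1)^{3+\eta}$ has finite average, so it is finite almost everywhere. Taking $\eta$ along a sequence tending to $0$ proves the last claim. ∎

### A.8 Proof of Theorem 3.5

Use the model of Section 5.2 and fix $b\in[1/4,3/4]$. In this proof $T\to\infty$, and the $O(\cdot)$ and $o(\cdot)$ terms may depend on $H$ but not on $b$. We may assume $\Delta_T(b)\le H\log^3T$. It is convenient to draw an independent sign $\xi_t$ at every step, including idle steps.

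**Step 1: a decomposition of the noise.** Let $N_j=\kappa\tan(\eta_j/2)\sin\omega_j$ and $U_j=\kappa\sin\omega_j/\sin\eta_j$. For large $T$, we have $|N_j|\le\kappa\eta_j$ and $|U_j|\le2\kappa/\eta_j$. On a run step,

$$\sin\omega_{j,t+1}=\cos\eta_j\sin\omega_{j,t}+\xi_t\sin\eta_j\,|\cos\omega_{j,t}|,$$

and therefore

$$N_j(\omega_t)=U_j(\omega_t)-U_j(\omega_{t+1})+\kappa|\cos\omega_{j,t}|\,\xi_t.\tag{19}$$

Consider the policy that enters $(x,0)$ with $b-1/T\le x\le b$ and then always runs. It has $\mathbb EN(\omega_t)=0$ at every run step. Hence

$$\Psi_{\rm RN}(b)\ge Tq(b)-H-1.\tag{20}$$

**Step 2: changing the setting is expensive.** Take an optimal policy for (WC-CMDP). On run steps put

$$e_t=x_t-b,\qquad\sigma_t=\kappa\sum_j|\cos\omega_{j,t}|.$$

On idle steps put $e_t=\sigma_t=0$. Let $I$ be the number of idle steps.

The quantity $q(b)-r_t+(1-b)(d_t-b)$ equals $e_t^2/2+e_tN(\omega_t)$ on a run step. It equals $b^2/2\ge1/32$ on an idle step.

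Call the period between entering a running state and leaving it a *stint*. Condition on the start of a stint, which has a constant value $e_t=e$ and a random number $\tau$ of run steps. By (19) and optional stopping,

$$\Big|\mathbb E\sum_{\rm stint}N_j\Big|\le\min\{\kappa\eta_j\,\mathbb E\tau,\ 4\kappa/\eta_j\}.$$

Use the first bound when $\eta_j\le|e|/(8\kappa)$ and the second otherwise. Summing the two geometric series gives

$$\Big|\mathbb E\sum_{\rm stint}eN\Big|\le\frac{e^2}4\mathbb E\tau+64\kappa^2=\frac{e^2}4\mathbb E\tau+\frac H{64}.$$

Each stint is preceded by $H$ idle steps, so there are at most $I/H$ stints. Summing over all steps and using (20),

$$\frac14\mathbb E(Tb-D)+\frac14\mathbb E\sum_te_t^2+\frac1{64}\mathbb EI\le Tq(b)-\mathbb ER\le\Delta_T(b)+H+1.\tag{21}$$

Since $Tb-D\ge0$ almost surely, both $\mathbb E|Tb-D|$ and $\mathbb EI$ are $O(\log^3T)$.

**Step 3: the settings must cancel the noise.** Put $Z=\sum_t(e_t+\sigma_t\xi_t)$. By (19), $Z$ differs from $D-Tb+bI$ by $O(T^{1/8})$ per stint. So $\mathbb E|Z|=O(T^{1/8}\log^3T)$. Also $|Z|=O(T\log T)$ on every trajectory.

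Let $\alpha_t=1/(T-t)$ when $T-t\ge\sqrt T$, and $\alpha_t=0$ otherwise. Put

$$\theta_t=\sum_{s<t}\alpha_s\xi_s,\qquad L=\sum_t\alpha_t=(\tfrac12+o(1))\ln T.$$

We have $\sum_t\alpha_t^2\le2/\sqrt T$. By Hoeffding's inequality, $|\theta_T|\le T^{-1/4}\ln T$ except with probability at most $2e^{-(\ln T)^2/4}$. Since $|\theta_T|\le L$ always, $\mathbb E[\theta_TZ]=o(1)$.

Both $e_t$ and $\sigma_t$ are determined before $\xi_t$ is drawn. Hence

$$\mathbb E[\theta_TZ]=\sum_t\mathbb E[\theta_te_t]+\sum_t\alpha_t\mathbb E\sigma_t.$$

Moreover $\sum_{t<T}\mathbb E\theta_t^2\le\sum_s\alpha_s^2(T-s)=L$. The Cauchy–Schwarz inequality gives

$$\sum_t\alpha_t\mathbb E\sigma_t\le\Big(L\,\mathbb E\sum_te_t^2\Big)^{1/2}+o(1).\tag{22}$$

**Step 4: the noise is large.** Fix $j$. Let $c_t=\mathbb E\cos2\omega_{j,t}$, where the cosine is read as $0$ in waiting states. A run step multiplies this cosine by $\cos2\eta_j$ in conditional expectation. Thus

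$$\big|c_t-c_{t+1}-(1-\cos2\eta_j)\,\mathbb E[\mathbf 1_{\text{run at }t}\cos2\omega_{j,t}]\big|\le2\Pr(\text{idle at }t).$$

Multiply by $\alpha_t$ and sum by parts. The sequence $\alpha_t$ has maximum and total variation $O(T^{-1/2})$, while $1-\cos2\eta_j\ge T^{-1/4}$. So, uniformly in $j$,

$$\sum_t\alpha_t\,\mathbb E[\mathbf 1_{\text{run at }t}\cos2\omega_{j,t}]=O\big(T^{-1/4}(1+\mathbb EI)\big)=o(1).$$

Also $\sum_t\alpha_t\Pr(\text{run at }t)=L-o(1)$. Since $|\cos\omega|\ge(1+\cos2\omega)/2$, we obtain

$$\sum_t\alpha_t\mathbb E\sigma_t\ge\kappa|\mathcal J|\,(L/2-o(1)).$$

By (22), $\mathbb E\sum_te_t^2\ge\kappa^2|\mathcal J|^2L/9$ for large $T$. Here $\kappa^2=H/4096$, and both $|\mathcal J|$ and $L$ are at least an absolute constant times $\log T$. Substituting into (21) proves the theorem. ∎

### A.9 Proof of Theorem 3.6

Put $o=\sum_k\mathbb E_\pi(D^k-Tb_k)^+$ and $v=\mathbb E_\pi\,\mathrm{pen}(D)$. For either penalty, $o\le v$.

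Mix $\pi$ with the fallback policy, choosing the latter with probability $o/(o+\zeta T)$. The fallback spends at most $Tb_k-\zeta T$ in coordinate $k$, so the mixture is feasible for (RN-CMDP). Total rewards lie in $[0,T]$, and therefore

$$\mathbb E_\pi R\le\Psi_{\rm RN}(b)+o/\zeta\le\Psi_{\rm RN}(b)+\lambda v/2.$$

Policies feasible for (WC-CMDP) pay no penalty. So $\eta$-optimality gives

$$\mathbb E_\pi R-\lambda v\ge\Psi_{\rm WC}(b)-\eta=\Psi_{\rm RN}(b)-\Delta_T(b)-\eta.$$

This proves the reward bound. Combining the two displays gives $o\le v\le2(\Delta_T(b)+\eta)/\lambda$. For the tail penalty, $v\ge\zeta T\Pr(D\not\le Tb)$, and the last claim follows from $\lambda\zeta\ge2$. ∎
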